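# Undisclosed Local Privacy Levels in Unconstrained Online Learning: Harmonic-Mean Regret under Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In user-specified local differential privacy, every data provider adds symmetric noise of their own choosing to a subgradient and does not tell the learner its distribution. Existing regret bounds for this model grow with the arithmetic mean of the noise variances, so one very private provider can make them vacuous. We study adversarial Lipschitz losses on Euclidean $\mathbb R^d$, with providers who arrive in a random order that the adversary cannot foresee. For $d\ge2$ and a class of mechanisms that includes the usual Gaussian and Laplace ones, we give a polynomial-time unconstrained algorithm whose regret depends on the *harmonic* mean instead, up to logarithmic factors. For the usual mechanisms this is optimal for every list of privacy levels, even among learners who are told all the levels. For $d=1$ withholding the levels can make the regret linear. There we determine the minimax regret, up to logarithmic factors, for independent draws from any population of Gaussian or Laplace mechanisms, and the same algorithm attains it.

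## 1 Introduction

When providers choose their own privacy levels, some will add a lot of noise and others almost none. The learner would like to profit from the second group. But a privacy preference may itself be sensitive, so providers may refuse to say which group they belong to. Van der Hoeven (2019) introduced this problem, with the goal of making the best use of helpful providers without being told who they are.

The setting is unconstrained Online Convex Optimization (OCO). In round $t$ the learner plays $w_t\in\mathbb R^d$ and an adversary picks a convex loss $\ell_t$. The learner sees only $\tilde g_t=g_t+\xi_t$, where $g_t\in\partial\ell_t(w_t)$ has norm at most $G$ and $\xi_t$ is the provider's noise. Performance is measured by the regret
$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$
Let $\sigma_i^2$ be the expected squared norm of the noise of provider $i$. Without knowing these numbers, Van der Hoeven obtains expected regret
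$$\tilde O\Big(\|u\|\sqrt{T\cdot\tfrac1T\textstyle\sum_i(G^2+\sigma_i^2)}\Big).\tag{1}$$
This bound is dominated by the most private providers. If half of a group of equally private providers stop adding noise, it improves by at most a factor $\sqrt2$.

A learner who knew the variances could weight each report by its precision. This is safe when the adversary cannot tell which provider comes next, and it suggests the target
$$\tilde O\big(\|u\|\sqrt{TH}\big),\qquad H=\Big(\frac1T\sum_{i=1}^T\frac1{G^2+\sigma_i^2}\Big)^{-1}.\tag{2}$$
If a fraction $p$ of the providers add no noise, then $H\le G^2/p$, however much noise the others add.

The obstacle is that a large report may be due to large noise or to a large subgradient. Weights computed from the reports therefore distort the losses. For instance, take no noise and repeat the scalar subgradients $G,-0.45G,-0.45G$. The weights $1/(G^2+\tilde g_t^2)$ reverse the sign of their sum, which leads to linear regret. We show that (2) can nevertheless be attained.

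**Contributions** Our upper bounds assume a random arrival order, the Euclidean norm, and known $G$ and $T$. The losses may be chosen adaptively.

- We attain (2) with high probability, for all $u$ at once, without information about the noise (Theorem 2). This holds for *regular* mechanisms, which include the usual Gaussian and Laplace mechanisms when $d\ge2$. For arbitrary symmetric noise the same algorithm recovers the rate (1), up to logarithmic factors.
- For the usual mechanisms, disclosing every privacy level would improve the regret by at most logarithmic factors (Theorem 3).
- For $d=1$ the rate (2) is false in general. We identify the correct rate for independent draws from any population of Gaussian or Laplace mechanisms (Theorem 4).

The main tool is a nonlinear filter, fitted to past reports. It turns a single new report into a nearly unbiased subgradient whose variance is of the order of the harmonic mean (Theorem 1).

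**Related work** Song et al. (2015) study stochastic gradient descent with two known noise levels. Aliakbarpour et al. (2025) treat mean estimation with known local privacy levels. Unconstrained OCO with noisy subgradients was studied by Jun and Orabona (2019), Van der Hoeven (2019) and Zhang and Cutkosky (2022). Liu (2026) and Aggarwal (2026) adapt to unknown noise moments on bounded domains. These regret bounds grow with moments of the noise. The lower bound of Jun and Orabona concerns a common noise level, for which (1) and (2) agree.

The closest results of the form (2) concern the common mean of Gaussians with unknown variances. Chierichetti et al. (2014) nearly match the known-variance rate in logarithmic dimension. Compton and Valiant (2024) do so for $d=2$. We use their observation that in two dimensions few high-variance samples land in a small window. Liang and Yuan (2020) prove a polynomial gap for $d=1$, and our example in Section 5 follows theirs. Han et al. (2026) give an adaptive one-dimensional estimator. In all these works the samples are symmetric about one common point. In OCO every report has its own adversarial centre, which is observed only once.

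Our filter uses the fact that symmetric noise multiplies a characteristic function by a real number. This idea underlies phase-function deconvolution (Delaigle and Hall, 2016; Nghiem and Potgieter, 2018). Our treatment of the unknown $\|u\|$ is a variant of reward doubling (Streeter and McMahan, 2012).

**Outline** Section 2 gives the model. Section 3 constructs the filter in two dimensions, lifts it to $\mathbb R^d$ and derives the regret bound. Lower bounds follow in Section 4, examples in Section 5 and conclusions in Section 6. The longer proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, and $|\rho|$ for the mass of a measure. Symmetric means invariant under $\xi\mapsto-\xi$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We fix $T\ge2$ and $\delta\in(0,1)$, and set
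$$L=\ln(eT),\qquad K=\lceil C_0\ln(edT/\delta)\rceil,\qquad n_t=\min\{t,\,T-t+1\},$$
where $C_0$ is a sufficiently large absolute constant.

### 2.1 User-Specified Mechanisms

A mechanism is a symmetric noise distribution on $\mathbb R^d$. Its variance is $\sigma^2=\mathbb E\|\xi\|^2$. The *usual mechanisms* are isotropic Gaussian noise, noise with i.i.d. Laplace coordinates, and noise with density proportional to $e^{-\|z\|/b}$. Every scale is allowed, including zero.

**Definition 1.** Let $\kappa\ge1$. A mechanism with finite variance $\sigma^2$ is *$\kappa$-regular* if its characteristic function is nonnegative and $\sigma^2\Pr(\|\xi\|\le s)\le\kappa s^2$ for all $s>0$.

**Lemma 1.** *For $d\ge2$ the usual mechanisms are $C$-regular. So are centred Gaussian noise with any covariance, and noise with independent Laplace coordinates of any scales, provided that no eigendirection (respectively, coordinate) carries more than $2/3$ of the variance.*

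The proof is in Appendix A. Each provider is queried once and runs their own mechanism unchanged, so their local privacy guarantee is unaffected. As in Van der Hoeven (2019), "undisclosed" means that the mechanism is not communicated. The size of a report may still reveal something about it.

### 2.2 Online Convex Optimization with Random Arrivals

There are $T$ providers with arbitrary fixed mechanisms $\rho_1,\dots,\rho_T$, unknown to the learner. In round $t$:

1. The learner plays $w_t\in\mathbb R^d$.
2. The adversary, who knows the mechanisms and the whole past, picks a convex $\ell_t$ and $g_t\in\partial\ell_t(w_t)$ with $\|g_t\|\le G$.
3. The learner may draw fresh randomness.
4. A provider $i$ is drawn uniformly from those who have not yet appeared. They sample $\xi_t\sim\rho_i$, and the learner receives $\tilde g_t=g_t+\xi_t$.

We write $\mathbb E_t$ for expectation given everything before step 4 of round $t$. Let $\bar\rho=\frac1T\sum_i\rho_i$.

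A *population* is a probability measure $\nu$ on mechanisms whose mixture is $\bar\rho$. Its harmonic mean is
$$H=\Big(\int\frac{d\nu}{G^2+\sigma^2}\Big)^{-1}.$$
The uniform measure on $\rho_1,\dots,\rho_T$ gives the quantity in (2). The model also covers providers who draw their mechanisms independently from some $\nu$: take every $\rho_i$ equal to the mixture.

### 2.3 Effective Variance

One quantity describes our bounds in all dimensions.

**Definition 2.** A *split at scale* $R\ge G$ is a decomposition $\bar\rho=\rho^++\rho^\circ+\rho^-$ into symmetric nonnegative measures such that $\rho^\circ$ has a nonnegative Fourier transform,
$$\int\|\xi\|^2d\rho^+\le R^2|\rho^+|,\qquad\text{and}\qquad m:=|\rho^+|-2|\rho^-|>0.$$
The *effective variance* is
$$V=\min\Big\{G^2T,\ \inf\frac{R^2q(R)}{m^2}\Big\},\qquad q(R)=\int\frac{R^2}{R^2+\|\xi\|^2}\,d\bar\rho,$$
where the infimum is over all scales and splits.

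Roughly, $m$ is the fraction of reports that are informative at scale $R$, and $q(R)$ is the fraction that look informative. Jensen's inequality gives $q(R)\ge|\rho^+|/2$. Hence every split satisfies
$$q(R)\ge\frac m2,\qquad \frac{R^2q(R)}{m^2}\ge\frac{R^2}{2m}\ge\frac{R^2}2.\tag{3}$$

**Lemma 2.** *For any symmetric mechanisms, $V\le 24\,(G^2+\int\|\xi\|^2d\bar\rho)$. For a population of $\kappa$-regular mechanisms, $V\le C\kappa L^3H$.*

The proof is in Appendix A.

## 3 A Two-Dimensional Self-Calibrating Filter

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$. Let $\mathcal P\subset L^2(\gamma)$ be the real polynomials of degree at most $K$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. For $x\in\mathbb R^2$ define a symmetric operator on $\mathcal P$ and an element of $\mathcal P$ by
$$\mathsf M(x)P=\Pi\big(\cos\langle x,\cdot\rangle\,P\big),\qquad \mathsf b(x)=\Pi\sin\langle x,\cdot\rangle.$$
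In the Hermite basis their entries are explicit polynomials in $x$ times $e^{-\|x\|^2/2}$. Let $\mathcal Z=\{z\in\mathbb R^2:\|z\|\le4\sqrt K\}$.

**Lemma 3.** *For all $x\in\mathbb R^2$ and $P\in\mathcal P$:*

*(a) $\|\mathsf M(x)\|$ and $\|\mathsf b(x)\|$ are at most $1$, and at most $8^{-K}$ if $x\notin\mathcal Z$;*

*(b) $\int_{\mathcal Z^c}P^2d\gamma\le16^{-K}\|P\|^2$;*

*(c) $\|\nabla P(0)\|\le K^{3/2}\|P\|$.*

By (a), these features almost ignore large reports. They also respond to noise in a simple way. If $\chi$ is symmetric with characteristic function $\phi$, then
$$\mathbb E\,\mathsf M(a+\chi)P=\Pi\big(\phi\cos\langle a,\cdot\rangle P\big),\qquad \mathbb E\,\mathsf b(a+\chi)=\Pi\big(\phi\sin\langle a,\cdot\rangle\big).\tag{4}$$
We would like to divide out $\phi$. Past reports reveal only its product with a function $\psi$ that depends on the adversary's past subgradients. The next lemma shows that dividing by this product is just as good. Put $\beta=1/(40\sqrt K)$.

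**Lemma 4.** *Let $a,a_1,\dots,a_k\in\mathbb R^2$ have norm at most $\beta$, and let $\psi=\frac1k\sum_s\cos\langle a_s,\cdot\rangle$. There is a $P\in\mathcal P$ with*
$$\nabla P(0)=a,\qquad\|P\|\le1,\qquad\|\sin\langle a,\cdot\rangle-\psi P\|\le2^{-K}.$$

Both lemmas are proved in Appendix B. They lead to the following estimator of a two-dimensional projection $Ag_t$.

---
**Algorithm 1** Two-Dimensional Filter

**Require:** a round $t\ge2$, past reports $\tilde g_1,\dots,\tilde g_{t-1}$, and $A\in\mathbb R^{2\times d}$.

1. For each $r\in\{60KG\,2^j:0\le j\le\lceil\log_2T\rceil\}$, put $x_s=A\tilde g_s/r$ and compute
$$S=\frac1{t-1}\sum_{s<t}\mathsf M(x_s),\qquad \hat q=\frac{\#\{s<t:\|x_s\|\le6\sqrt K\}}{t-1}+\frac K{n_t},\qquad v=\frac{K^3r^2\hat q}{\lambda_{\min}(S)^2}.$$
Set $v=\infty$ if $S$ is not positive definite.
2. Select the $r$ with the smallest $v$. Return $v$ and, if $v<\infty$, the function
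$$h(y)=r\,\nabla\big[S^{-1}\mathsf b(Ay/r)\big](0).$$
---

The number $v$ certifies the range, variance and bias of $h$.

**Lemma 5.** *Fix $t\ge2$, and draw $A$ with i.i.d. standard Gaussian entries in step 3 of round $t$. If $v<\infty$, then $\|h(y)\|^2\le vT/K$ for all $y$. Moreover, the following statements hold with probability at least $1-CK^3T^3e^{-K}$.*

*(a) If $v<\infty$, then $\mathbb E_t\|h(\tilde g_t)\|^2\le Cv$ and $\|\mathbb E_th(\tilde g_t)-Ag_t\|^2\le CvK/n_t$.*

*(b) Suppose $G^2n_t\ge C_1K^4V$, where $C_1$ is a large absolute constant. Then $v\le CK^8V$ whenever $A\in\mathcal A$. Here $\mathcal A$ is a deterministic set of matrices of squared norm at most $48d$, and $\Pr(A\in\mathcal A)\ge7/8$.*

The proof is in Appendix B.1.

### 3.1 Black-Box Reduction

We recover $g_t$ by least squares from many random projections. They are drawn after the adversary has moved.

---
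**Algorithm 2** Reduction to Two Dimensions (round $t$)

1. Draw $N=400dK$ independent standard Gaussian matrices $A_l\in\mathbb R^{2\times d}$. If $t\ge2$, obtain $(v^{(l)},h_l)$ from Algorithm 1 for each of them.
2. Let $v_t$ be the smallest number for which $W=\sum_{l:v^{(l)}\le v_t}A_l^\top A_l\succeq\frac N2I$.
3. If $t=1$, or no such number is at most $G^2n_t$, set $v_t=G^2n_t$ and $\hat g_t=0$. Otherwise set
$$\hat g_t=W^{-1}\sum_{l:v^{(l)}\le v_t}A_l^\top h_l(\tilde g_t).$$
---

**Theorem 1.** *Consider any symmetric mechanisms in the protocol of Section 2.2. Always $\|\hat g_t\|^2\le2v_tT/K$. With probability at least $1-\delta/2$, every round satisfies $v_t\le CK^8V$ and*
$$\mathbb E_t\|\hat g_t\|^2\le Cv_t,\qquad\|\mathbb E_t\hat g_t-g_t\|^2\le Cv_tK/n_t.\tag{5}$$

*Proof.* When the algorithm sets $\hat g_t=0$ and $v_t=G^2n_t$, the range bound and (5) are immediate. Otherwise, the linear map $(e_l)\mapsto W^{-1}\sum A_l^\top e_l$ has squared norm $\|W^{-1}\|\le2/N$, and it sends $(A_lg_t)$ to $g_t$. So the range bound and (5) follow from Lemma 5, on the intersection of its events.

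If $G^2n_t<C_1K^4V$, then $v_t\le G^2n_t\le C_1K^4V$. In the remaining rounds we use Lemma 5(b). For a unit vector $e$ we have $\mathbb E\|Ae\|^2=2$ and $\mathbb E\|Ae\|^4=8$. By Cauchy–Schwarz,
$$\mathbb E\big[\|Ae\|^2\mathbf 1\{A\in\mathcal A\}\big]\ge2-\sqrt{8/8}=1.$$
The matrix Chernoff bound (Fact 3 in Appendix B) now gives $\sum_{l:A_l\in\mathcal A}A_l^\top A_l\succeq\frac N2I$, except with probability $de^{-K}$. Hence $v_t\le CK^8V$. A union bound over rounds and projections finishes the proof, for $C_0$ large enough. ∎

### 3.2 Unconstrained Gradient Descent with Filtered Reports

The bias in (5) is multiplied by $\|w_t\|$, which is unbounded. We therefore enlarge the domain only after gaining enough to pay for the errors on the larger domain.

---
**Algorithm 3** Filtered Gradient Descent

Start with $\bar v=G^2$, $D=1/T$ and $w=\Sigma=0$. Throughout, $\Gamma=C_2\sqrt{\bar vKT}$ for a large absolute constant $C_2$. In round $t$:

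1. Play $w_t=w$, and obtain $(v_t,\hat g_t)$ from Algorithm 2.
2. If $v_t>\bar v$, end the *epoch*: double $\bar v$ until $\bar v\ge v_t$, reset $D=1/T$ and $w=\Sigma=0$, and go to the next round.
3. Replace $w$ by the projection of $w-D\hat g_t/\sqrt{\bar vT}$ onto the ball of radius $D$. Add $\hat g_t$ to $\Sigma$.
4. If $\|\Sigma\|\ge6\Gamma$, end the *phase*: double $D$ and reset $w=\Sigma=0$.
---

The algorithm needs only $G,T,\delta$. The number of real operations it uses is polynomial in $d,T,K$.

**Theorem 2.** *Consider any symmetric mechanisms in the protocol of Section 2.2. With probability at least $1-\delta$, Algorithm 3 satisfies, for all $u\in\mathbb R^d$,*
$$\mathcal R_T(u)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle\le C\Big(\frac1T+\|u\|\ln(e+T\|u\|)\Big)K^{9/2}\sqrt{TV}.$$
*In particular, for a population of $\kappa$-regular mechanisms,*
$$\mathcal R_T(u)\le C\Big(\frac1T+\|u\|\ln(e+T\|u\|)\Big)K^{6}\sqrt{\kappa TH}.$$

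The first bound is proved in Appendix B.2. The second follows from Lemma 2.

## 4 Lower Bounds

Disclosure of the privacy levels does not allow the learner to beat the harmonic mean.

**Theorem 3.** *Let $d\ge1$, let $\rho_1,\dots,\rho_T$ be any usual mechanisms, and let $H$ be as in (2). Consider any learner, even one who is told the mechanism used in every round. There are i.i.d. convex $G$-Lipschitz losses and a unit vector $u$ such that, with probability at least $c$,*
$$\mathcal R_T(u)\ge c\min\{GT,\sqrt{TH}\}.$$

Since $V\le G^2T$, Theorems 2 and 3 match up to logarithmic factors for every list of usual mechanisms when $d\ge2$. On the line, the effective variance is the right quantity.

**Theorem 4.** *Let $d=1$, and let providers draw their mechanisms independently from any population $\nu$ of Gaussian or Laplace mechanisms. Consider any learner, who may know $\nu$ but not the draws. There are i.i.d. convex $G$-Lipschitz losses and $u\in\{-1,1\}$ such that, with probability at least $c$,*
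$$\mathcal R_T(u)\ge cL^{-7/4}\sqrt{TV}.$$

Both proofs are in Appendix C.

Some assumption on the arrival order is necessary for (2). Let half of the providers add no noise, and let the others add Gaussian noise of variance $G^2T$. Then $H\le2G^2$. An adversary who knows who comes next can give zero loss to the first group and apply Theorem 3 to the second. This forces regret $cGT$, even with disclosed levels.

## 5 Motivating Examples

**A helpful minority.** Let $G=1$ and $d\ge2$. Suppose a fraction $p\le1/2$ of the providers add no noise. The others use the $\epsilon$-private density proportional to $e^{-\epsilon\|z\|/2}$, with $\epsilon\le1$, which has variance $4d(d+1)/\epsilon^2$. Up to logarithmic factors, (1) and Theorem 2 give, respectively,
$$\|u\|\frac d\epsilon\sqrt T\qquad\text{and}\qquad\|u\|\sqrt{\frac T{p+\epsilon^2/d^2}}.$$
So any constant fraction of anonymous volunteers removes the polynomial dependence on $d$ and all dependence on $\epsilon$.

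**One dimension versus two.** Let $T\ge3$. Each provider independently adds no noise with probability $T^{-3/4}$, and otherwise adds isotropic Gaussian noise of variance $G^2T$. Then $H\le G^2T^{3/4}$. For every $d\ge2$, Theorem 2 gives regret $\tilde O(GT^{7/8})$ against unit comparators. For $d=1$ the same rate holds in expectation on $[-1,1]$ if the levels are disclosed: run gradient descent on the noiseless reports, multiplied by $T^{3/4}$. Without disclosure, every learner in $d=1$ suffers regret $cGT$ with constant probability (Appendix C).

**Different levels for different attributes.** Partition the coordinates into blocks of size at least two. Let each provider choose a usual mechanism and a level separately for each block. Run one copy of Algorithm 3 per block, with confidence parameter $\delta/d$. The linearized regret is a sum over blocks, so
$$\mathcal R_T(u)=\tilde O\Big(\sum_B\big(T^{-1}+\|u_B\|\big)\sqrt{TH_B}\Big),$$
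where $H_B$ is the harmonic mean for block $B$. This can be small even if every provider hides some block almost completely.

## 6 Conclusions

Under random arrivals, the regret of user-specified local privacy with the usual mechanisms is governed by the harmonic mean of the variances when $d\ge2$. Providers can withhold their levels at only a logarithmic cost to the learner. When $d=1$ the cost can be polynomial, and the effective variance describes it.

Our bounds do not replace those of Van der Hoeven (2019) in every respect. His hold for any arrival order and for other norms, and his algorithms are much cheaper. We have not optimized the logarithmic factors or the running time. Both would need to be reduced for practical use.

## A Details from Section 2

*Proof (of Lemma 1).* Zero noise is trivially regular. Gaussian noise and noise with independent Laplace coordinates have positive characteristic functions.

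Let $X$ be a centred Gaussian or Laplace variable of variance one, and let $\varphi(x)=\mathbb Ee^{-xX^2}$. The function $(\varphi(x)^{-2}-1)/x$ is continuous and positive on $(0,\infty)$, with positive limits at both ends. Hence $\varphi(x)\le(1+cx)^{-1/2}$.

Let the independent components of $\xi$ have variances $s_j\le2\sigma^2/3$. They can be divided into two groups that each carry at least $\sigma^2/3$. Using $\prod(1+x_j)\ge1+\sum x_j$ in each group,
$$\Pr(\|\xi\|\le s)\le e\,\mathbb Ee^{-\|\xi\|^2/s^2}\le e\prod_j\Big(1+\frac{cs_j}{s^2}\Big)^{-1/2}\le e\Big(1+\frac{c\sigma^2}{3s^2}\Big)^{-1}.$$

The density proportional to $e^{-\|z\|/b}$ has characteristic function $(1+b^2\|\omega\|^2)^{-(d+1)/2}$. Here $\|\xi\|/b$ has the Gamma$(d)$ distribution, so $\sigma^2=d(d+1)b^2$. For $d\ge2$,
$$\Pr(\|\xi\|\le s)\le\min\Big\{1,\frac{(s/b)^d}{d!}\Big\}\le\Big(\frac{es}{db}\Big)^2\le\frac{Cs^2}{\sigma^2}.\qquad∎$$

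*Proof (of Lemma 2).* For the first claim, take $R^2=G^2+6\int\|\xi\|^2d\bar\rho$, which we may assume finite. Let $\rho^+$ and $\rho^-$ be the restrictions of $\bar\rho$ to the ball of radius $R$ and to its complement. Markov's inequality gives $m\ge1/2$, so $V\le4R^2$.

For the second claim we may assume $H<G^2T$. Put $R_k=2^kG$. Let class $0$ contain the mechanisms with $\sigma\le G$, and class $k\ge1$ those with $R_{k-1}<\sigma\le R_k$. Write $p_k$ for the $\nu$-mass of class $k$. This class contributes at most $4p_k/R_k^2$ to $1/H$.

Mechanisms with $\sigma^2>2H$ contribute at most $1/(2H)$, and the others lie in at most $CL$ classes. So some class has $p_k\ge cR_k^2/(LH)$. Take $R=R_k$, let $\rho^+$ be the part of $\bar\rho$ coming from this class, and let $\rho^\circ$ be the rest. This is a split with $m=p_k$.

For $s\in(0,1]$, every mechanism in the population satisfies
$$\Pr(\|\xi\|^2\le R^2/s)\le\frac{2\kappa R^2}{s(G^2+\sigma^2)}.$$
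For $\sigma\ge G$ this follows from regularity. For $\sigma<G$ the right side exceeds one. Let $a=2\kappa R^2/H\ge1/T$. Integrating over $\nu$ and $s$ gives
$$q(R)\le\int_0^1\min\{1,a/s\}\,ds\le aL.$$
Therefore $R^2q(R)/m^2\le C\kappa L^3H$. ∎

## B Details from Section 3

We use three standard results.

**Fact 1** (hypercontractivity; Janson, 1997). A polynomial $P$ of degree at most $K$ satisfies $\|P\|_{L^4(\gamma)}\le3^{K/2}\|P\|_{L^2(\gamma)}$.

**Fact 2** (Freedman and Bernstein; Tropp, 2011, 2012). Let $X_1,\dots,X_n$ be symmetric $k\times k$ matrices adapted to a filtration $(\mathcal F_i)$, with $\|X_i\|\le B$. Fix $s>0$. The probability that both
$$\sum_i\mathbb E[\|X_i\|^2\mid\mathcal F_{i-1}]\le s\quad\text{and}\quad\Big\|\sum_i\big(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]\big)\Big\|>C(\sqrt{sK}+BK)$$
is at most $2ke^{-K}$. Vectors in $\mathbb R^d$ are covered by dilation, with $k=d+1$. The same tail bound holds for $\sum_i(X_i-\mathbb EX_i)$ when the $X_i$ are sampled without replacement from a fixed list and $s\ge n\mathbb E\|X_1\|^2$ (Gross and Nesme, 2010).

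**Fact 3** (matrix Chernoff; Tropp, 2012). Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le B$ and $\sum\mathbb EX_i\succeq\mu I$. Then $\sum X_i\succeq\frac\mu2I$, except with probability at most $de^{-\mu/(8B)}$.

*Proof (of Lemma 3).* (a) The bounds by one are immediate. The degree-$j$ Hermite component of $e^{i\langle x,\cdot\rangle}$ has squared norm $e^{-\|x\|^2}\|x\|^{2j}/j!$. The components of degree at most $2K$ therefore have total squared norm at most
$$4^Ke^{-\|x\|^2}\sum_j\frac{(\|x\|^2/2)^j}{j!}=4^Ke^{-\|x\|^2/2}.$$
For $P,P'\in\mathcal P$ of norm one, $PP'$ has degree at most $2K$, and norm at most $3^K$ by Fact 1. So for $x\notin\mathcal Z$,
$$\Big|\int PP'e^{i\langle x,\cdot\rangle}d\gamma\Big|\le(6e^{-4})^K\le8^{-K}.$$
The real part bounds $\mathsf M(x)$. The imaginary part with $P'=1$ bounds $\mathsf b(x)$.

(b) We have $\gamma(\mathcal Z^c)=e^{-8K}$. Cauchy–Schwarz and Fact 1 give the factor $3^Ke^{-4K}\le16^{-K}$.

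(c) Orthonormal Hermite polynomials have absolute value at most one at the origin. At most $K^2$ of them have degree below $K$, so $|\partial_jP(0)|\le K\|\partial_jP\|$. The Hermite expansion also gives $\|\partial_1P\|^2+\|\partial_2P\|^2\le K\|P\|^2$. ∎

*Proof (of Lemma 4).* Let $P$ be the degree-$K$ Taylor polynomial at the origin of $f=\sin\langle a,\cdot\rangle/\psi$. Since $\psi(0)=1$, we have $P(0)=0$ and $\nabla P(0)=a$.

Let $e$ be a real unit vector and $\zeta$ a complex number with $|\zeta|\le1/\beta$. Then $|\psi(\zeta e)|\ge2-\cosh1$ and $|\sin\langle a,\zeta e\rangle|\le\sinh1$. So $\zeta\mapsto f(\zeta e)$ is analytic and bounded by $3$ on this disc.

By Cauchy's estimate, the homogeneous part of $f$ of degree $j$ is bounded in absolute value by $3(\beta\|z\|)^j$, which is at most $3\cdot10^{-j}$ on $\mathcal Z$. Thus $|P|\le1/3$ and $|f-P|\le10^{-K}$ on $\mathcal Z$. Lemma 3(b) gives $\|P\|^2\le1/9+16^{-K}\|P\|^2$, so $\|P\|\le1$. Finally, splitting the norm over $\mathcal Z$ and its complement,
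$$\|\sin\langle a,\cdot\rangle-\psi P\|\le10^{-K}+e^{-4K}+4^{-K}\le2^{-K}.\qquad∎$$

### B.1 Analysis of the Filter

*Proof (of Lemma 5).* Write $n=n_t$ and $\lambda=\lambda_{\min}(S)$. Note that $t-1\ge n/2$, and that $2^{-K}\le1/(100T)$ for $C_0$ large. By Lemma 3(c),
$$\|h(y)\|^2\le\frac{K^3r^2}{\lambda^2}\|\mathsf b(Ay/r)\|^2=\frac v{\hat q}\|\mathsf b(Ay/r)\|^2.\tag{6}$$
Since $\hat q\ge K/T$, this gives the range bound.

*Step 1: concentration.* The matrix $A$ is independent of $g_1,\dots,g_t$. Except with probability $Te^{-K}$, we have $\|Ag_s\|\le\sqrt{2K}\,G$ for all $s\le t$. Then $a_s=Ag_s/r$ satisfies $\|a_s\|\le\beta$ for every $r$ in the grid. We work on this event.

Now fix $A$ and $r$. Conditioning on $A$ does not change the law of the earlier rounds. Let $\bar\rho_s$ be the average mechanism of the providers who remain at round $s$. This is the conditional law of $\xi_s$. For a mechanism $\rho$ and $j\in\{5,7\}$, define
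$$q_j(\rho)=\rho\big(\|A\xi\|\le j\sqrt K\,r\big),\qquad Q_j=q_j(\bar\rho)+\frac Kn,\qquad\mathsf M_\rho(a)=\int\mathsf M(a+A\xi/r)\,d\rho.$$

For $s\le t$, the remaining providers form a uniform sample without replacement of size at least $n$. Fact 2 gives, for all $s\le t$,
$$|q_j(\bar\rho_s)-q_j(\bar\rho)|\le C\sqrt{KQ_j/n}\le CQ_j,\tag{7}$$
$$\sup_{\|a\|\le\beta}\|\mathsf M_{\bar\rho_s}(a)-\mathsf M_{\bar\rho}(a)\|\le C\sqrt{KQ_5/n}.\tag{8}$$
To justify (8), first fix $a$. By Lemma 3(a), $\|\mathsf M_{\rho_i}(a)\|^2\le q_5(\rho_i)+8^{-K}$, and the average of this over $i$ is at most $Q_5$. Apply Fact 2 on a $(\beta/T)$-net of the disc, which needs at most $9T^2$ points. By Lemma 3(b),
$$\|\mathsf M(x)-\mathsf M(x')\|\le4\sqrt K\|x-x'\|+2\cdot16^{-K}.$$
So passing from the net to the disc costs at most $C/T\le C\sqrt{KQ_5/n}$.

Next apply the martingale form of Fact 2 to $\mathsf M(x_s)\mathbf 1\{\|a_s\|\le\beta\}$. By Lemma 3(a) and (7), the conditional second moments are at most $CQ_5$. Hence $S$ is within $C\sqrt{KQ_5/n}$ of $\frac1{t-1}\sum_{s<t}\mathsf M_{\bar\rho_s}(a_s)$. Together with (8), this gives
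$$\Big\|S-\frac1{t-1}\sum_{s<t}\mathsf M_\rho(a_s)\Big\|\le C\sqrt{KQ_5/n}\qquad\text{for }\rho\in\{\bar\rho,\bar\rho_t\}.\tag{9}$$

Finally, let $\hat q_j$ be the fraction of rounds $s<t$ with $\|A\xi_s\|\le j\sqrt K\,r$. Fact 2 and (7) give
$$|\hat q_j-q_j(\bar\rho)|\le C\sqrt{KQ_j/n}\le Q_j/2+CK/n.$$
Because $\|a_s\|\le\beta$, we have $\hat q_5\le\hat q-K/n\le\hat q_7$. Therefore
$$cQ_5\le\hat q\le CQ_7.\tag{10}$$

A union bound over scales, rounds and net points, with $\dim\mathcal P\le(K+1)^2$, bounds the total failure probability by $CK^3T^3e^{-K}$. From now on we assume (7)–(10) at every scale.

*Step 2: proof of (a).* Lemma 3(a), (7) and (10) give
$$\mathbb E_t\|\mathsf b(x_t)\|^2\le q_5(\bar\rho_t)+8^{-K}\le C\hat q.$$
With (6), this proves the second moment bound.

Take $P$ from Lemma 4, with $a=a_t$ and $\psi=\frac1{t-1}\sum_{s<t}\cos\langle a_s,\cdot\rangle$. Let $\phi_t$ be the characteristic function of $A\xi/r$ under $\bar\rho_t$. By (4),
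$$\mathbb E_t\mathsf b(x_t)-\frac1{t-1}\sum_{s<t}\mathsf M_{\bar\rho_t}(a_s)P=\Pi\big(\phi_t\,(\sin\langle a_t,\cdot\rangle-\psi P)\big).$$
The right side has norm at most $2^{-K}$. By (9) and (10), $\|\mathbb E_t\mathsf b(x_t)-SP\|\le C\sqrt{K\hat q/n}$. Since $r\nabla P(0)=Ag_t$,
$$\|\mathbb E_th(\tilde g_t)-Ag_t\|=r\big\|\nabla\big[S^{-1}(\mathbb E_t\mathsf b(x_t)-SP)\big](0)\big\|\le\frac{CrK^{3/2}}\lambda\sqrt{\frac{K\hat q}n}=C\sqrt{\frac{vK}n}.$$

*Step 3: proof of (b).* The assumption implies $4V\le G^2T$. Fix a split with $R^2q/m^2\le2V$, where $q=q(R)$. From (3) we get $R\le G\sqrt T$ and $m\ge1/T$. The assumption and (3) also give
$$n\ge\frac{C_1K^4q}{2m^2}\ge\frac{C_1K^4}{8q}.\tag{11}$$

The grid contains an $r\in[60KR,120KR)$. For a fixed $\xi\ne0$ and any $s>0$,
$$\Pr_A(\|A\xi\|\le s)=1-e^{-s^2/(2\|\xi\|^2)}\le\min\{1,s^2/\|\xi\|^2\}.$$
Taking $s=7\sqrt K\,r$ shows that $\mathbb E_Aq_7(\bar\rho)\le CK^3q$. Let $\mathcal A$ be the set of matrices with
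$$\|A\|_F^2\le48d,\qquad\int\|A\xi\|^2d\rho^+\le48R^2|\rho^+|,\qquad q_7(\bar\rho)\le24\,\mathbb E_Aq_7(\bar\rho).$$
By Markov's inequality, each condition fails with probability at most $1/24$.

Let $A\in\mathcal A$. By (11), $Q_5\le Q_7\le CK^3q$. For $z\in\mathcal Z$, the inequality $\cos x\ge1-x^2/2$ gives
$$\int\cos\langle z,A\xi/r\rangle\,d\rho^+\ge|\rho^+|\Big(1-\frac{384KR^2}{r^2}\Big)\ge\frac{|\rho^+|}2.$$
The same integral is nonnegative for $\rho^\circ$ and at least $-|\rho^-|$ for $\rho^-$. So the characteristic function $\phi$ of $A\xi/r$ under $\bar\rho$ is at least $m/2$ on $\mathcal Z$. Also $\psi\ge\cos(1/10)$ on $\mathcal Z$. For every $P'\in\mathcal P$ of norm one, Lemma 3(b) yields
$$\int\phi\,\psi\,P'^2d\gamma\ge\frac m2\cos(1/10)\,(1-16^{-K})-16^{-K}\ge\frac{3m}8.$$

By (4), the left side is the quadratic form of $\frac1{t-1}\sum_{s<t}\mathsf M_{\bar\rho}(a_s)$. By (9) and (11), this operator differs from $S$ by at most $C\sqrt{K^4q/n}$, which is at most $m/8$ for $C_1$ large. Hence $\lambda\ge m/4$. Using (10), at this scale
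$$v\le\frac{CK^3(KR)^2K^3q}{m^2}\le CK^8V.$$
The selected scale has a value of $v$ that is no larger. ∎

### B.2 Regret Analysis

*Proof (of Theorem 2).* Call a round *valid* if (5) holds. Validity and $v_t$ are determined before the provider is drawn.

Fix an interval $I$ of rounds and one of the at most $CL$ possible values of $\bar v$. Restrict all sums to valid rounds of $I$ with $v_t\le\bar v$. In these rounds $\|\hat g_t\|^2\le2\bar vT/K$ and $\mathbb E_t\|\hat g_t\|^2\le C\bar v$. Since $\sum_tn_t^{-1/2}\le4\sqrt T$, the norms of their biases sum to at most $C\sqrt{\bar vKT}$.

Let $D_t$ be the radius in force when $w_t$ is played. Apply Fact 2 to $\hat g_t$, to $\langle\hat g_t,w_t/D_t\rangle$ and to $\|\hat g_t\|^2$. This gives
$$\Big\|\sum(g_t-\hat g_t)\Big\|+\Big|\sum\langle g_t-\hat g_t,w_t/D_t\rangle\Big|\le C\sqrt{\bar vKT},\qquad\sum\|\hat g_t\|^2\le C\bar vT.\tag{12}$$
By a union bound, (12) holds for all $I$ and $\bar v$ with probability at least $1-\delta/2$. We also assume the event of Theorem 1, on which all rounds are valid.

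Consider one epoch. We count the round that ends it, if any, as part of its last phase and treat that round's $\hat g_t$ as zero. This adds at most $2G$ to the first bound in (12).

In a phase with radius $D$ and final sum $\Sigma$, the standard bound for projected gradient descent gives
$$\sum\langle\hat g_t,w_t\rangle+D\|\Sigma\|\le\frac D2\sqrt{\bar vT}+\frac{D}{2\sqrt{\bar vT}}\sum\|\hat g_t\|^2\le D\Gamma,$$
for $C_2$ large. Also $\|\hat g_t\|\le\Gamma$, so $\|\Sigma\|\le7\Gamma$. With (12), every phase therefore satisfies
$$\sum\langle g_t,w_t\rangle\le D(2\Gamma-\|\Sigma\|),\qquad\Big\|\sum g_t\Big\|\le8\Gamma.$$

Suppose that $J$ phases of the epoch end in step 4. They have radii $2^j/T$ for $j<J$, and $\|\Sigma\|\ge6\Gamma$. They are followed by one last phase, possibly empty. Summing over the epoch,
$$\sum\langle g_t,w_t-u\rangle\le\Gamma\Big(-\frac{4(2^J-1)}T+\frac{2^{J+1}}T+8(J+1)\|u\|\Big)=\Gamma\Big(\frac4T-\frac{2^{J+1}}T+8(J+1)\|u\|\Big).$$
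Maximizing over $J\ge0$ bounds this by $C\Gamma\big(1/T+\|u\|\ln(e+T\|u\|)\big)$.

The value of $\bar v$ at least doubles between epochs and never exceeds $CK^8V$. So the values of $\Gamma$ over all epochs sum to at most $C\sqrt{K^9VT}$. ∎

## C Details from Sections 4 and 5

For a random vector $X$ with density $f$, let $I_j(X)=\int(\partial_jf)^2/f$ be its Fisher information in direction $j$. Adding an independent vector does not increase $I_j$. If $\tilde f$ is $f$ shifted by $s$ in direction $j$, then $\int(\sqrt f-\sqrt{\tilde f})^2\le s^2I_j(X)/4$.

Let $U$ have independent coordinates with density $\alpha^{-1}\cos^2(\pi x/(2\alpha))$ on $[-\alpha,\alpha]$, where $\alpha=G/(4\sqrt d)$. Then $\|U\|\le G/4$ and $I_j(U)=16\pi^2d/G^2$. The next lemma is an application of Assouad's method.

**Lemma 6.** *Let $\xi^{(i)}\sim\rho_i$ be independent of $U$, and suppose $\frac1T\sum_iI_j(U+\xi^{(i)})\le d/B$ for every $j$. Consider any learner who knows $\rho_1,\dots,\rho_T$ and the arrival order. There are i.i.d. convex $G$-Lipschitz losses and a unit vector $u$ such that $\mathcal R_T(u)\ge c\min\{GT,\sqrt{BT}\}$ with probability at least $c$.*

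*Proof.* The hypothesis always holds for $B=G^2/(16\pi^2)$, so we may assume that $B$ is at least this large. Put $\Delta=\min\{G/4,\frac12\sqrt{B/T}\}$. Draw $\theta$ uniformly from $\{\pm\Delta/\sqrt d\}^d$, and let $U_t$ be independent copies of $U$. Set
$$\ell_t(w)=\langle\theta+U_t,w\rangle+\tfrac G2(\|w\|-1)_+,\qquad u=-\theta/\Delta.$$
We use a fixed subgradient selection for the second term, so the learner in effect observes $\theta+U_t+\xi_t$.

Let $\bar w_t$ be the projection of $w_t$ onto the unit ball. Since $\|\theta+U_t\|\le G/2$,
$$\mathcal R_T(u)\ge X:=\sum_t\langle\theta+U_t,\bar w_t-u\rangle.$$

Given the order and $\theta$, the observations are independent. Flipping one sign of $\theta$ moves their joint law by squared Hellinger distance at most $\Delta^2T/B\le1/4$, and hence by total variation at most $1/2$. So $\Pr(\bar w_{t,j}u_j\le0)\ge1/4$ for all $t$ and $j$. Since $\langle\theta,\bar w_t-u\rangle\ge\frac\Delta2\|\bar w_t-u\|^2$, we get $\mathbb EX\ge T\Delta/8$.

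The terms involving $U_t$ form a martingale. Thus $\mathbb EX^2\le8T^2\Delta^2+TG^2/2\le CT^2\Delta^2$, where the last step uses the lower bound on $B$. By Cauchy–Schwarz,
$$\Pr(X\ge\mathbb EX/2)\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}\ge c.$$
So $\Pr(X\ge T\Delta/16)\ge c$ for some fixed $\theta$. ∎

*Proof (of Theorem 3).* For the three usual mechanisms, $I_j(\xi)$ equals $d/\sigma^2$, $2d/\sigma^2$ and $(d+1)/\sigma^2$, respectively. Hence
$$I_j(U+\xi)\le\min\Big\{\frac{16\pi^2d}{G^2},\frac{2d}{\sigma^2}\Big\}\le\frac{160\,d}{G^2+\sigma^2}.$$
Apply Lemma 6 with $B=H/160$. ∎

*Proof (of Theorem 4).* A Laplace variable is a scale mixture of Gaussians, and $V$ depends only on $\bar\rho$. We may therefore write $\xi=\sigma Z$, with $Z$ standard Gaussian and $\sigma$ an independent random scale. By Lemma 6 with $\rho_i=\bar\rho$, and since $V\le G^2T$, it suffices to show that $I(U+\xi)\le CL^{7/2}/V$.

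For $R\ge G$, let $p(R)=\Pr(\sigma\le R)$ and $\mu(R)=\mathbb E[\sigma^{-1}\mathbf 1\{\sigma>R\}]$. Bounding the Gaussian density by its maximum gives $q(R)\le p(R)+2R\mu(R)$. If $p(R)>0$, use the split in which $\rho^+$ consists of the components with $\sigma\le R$ and $\rho^\circ$ of the rest. It shows that
$$\min\Big\{\frac{p(R)}{R^2},\frac{p(R)^2}{R^3\mu(R)}\Big\}\le\frac4V.\tag{13}$$

Let $f_\sigma$ be the density of $U+\sigma Z$ for fixed $\sigma$, and let $f=\mathbb Ef_\sigma$. Divide the scales $\sigma\le G\sqrt T$ into the dyadic classes of Appendix A, and put all larger scales in one more class. This writes $f=\sum_kF_k$ with at most $CL$ terms, where $F_k=\mathbb E[f_\sigma\mathbf 1\{\text{class }k\}]$. By Cauchy–Schwarz, pointwise,
$$\frac{F_k'^2}f\le\frac{F_k'^2}{F_k}\le\mathbb E\Big[\frac{f_\sigma'^2}{f_\sigma}\mathbf 1\{\text{class }k\}\Big].\tag{14}$$
For the class of large scales this gives $\int F_k'^2/f\le1/(G^2T)\le1/V$.

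Now take a dyadic class of mass $p_k>0$, and set $R=4\sqrt L\,R_k$. In this class $f_\sigma$ has Fisher information at most $C/R_k^2$ and supremum at most $C/R_k$. Hence
$$\int\frac{F_k'^2}f\le\frac{Cp_k}{R_k^2},\qquad\int F_k'^2\le\frac{Cp_k^2}{R_k^3}.$$
On $[-R,R]$, the components with $\sigma>R$ give $f\ge c\mu(R)$. Since $p_k\le p(R)$, (13) yields
$$\int_{-R}^R\frac{F_k'^2}f\le C\min\Big\{\frac{p_k}{R_k^2},\frac{p_k^2}{R_k^3\mu(R)}\Big\}\le\frac{CL^{3/2}}V.$$

It remains to bound the tails, which vanish for $\sigma=0$. For $0<\sigma\le R_k$, the score of $f_\sigma$ is $-\mathbb E[Z\mid U+\sigma Z]/\sigma$. With $s=R/(2\sigma)\ge2\sqrt L$,
$$\int_{|x|>R}\frac{f_\sigma'^2}{f_\sigma}\le\frac{4s^2}{R^2}\,\mathbb E\big[Z^2\mathbf 1\{|Z|>s\}\big]\le\frac{Ce^{-s^2/4}}{R^2}\le\frac C{G^2T}\le\frac CV.$$
By (14), every class thus has $\int F_k'^2/f\le CL^{3/2}/V$. Finally,
$$I(U+\xi)\le CL\sum_k\int\frac{F_k'^2}f\le\frac{CL^{7/2}}V.\qquad∎$$

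*The one-dimensional example of Section 5.* Here $f=pf_0+(1-p)f_\sigma$, with $p=T^{-3/4}\le1/2$ and $\sigma=G\sqrt T$. On the support of $f_0$ we have $f\ge c/\sigma$, and $\int f_0'^2\le C/G^3$. Therefore
$$I(U+\xi)\le\frac{Cp^2\sigma}{G^3}+\frac2{\sigma^2}\le\frac C{G^2T}.$$
Lemma 6 with $B=cG^2T$ gives regret at least $cGT$ with constant probability.
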